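# LINE SEARCH ON THE SMOOTHED IMPLICIT FUNCTION: A SHARP THRESHOLD FOR THE COST OF LOWER-LEVEL ACCURACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The smoothed implicit gradient method for linearly constrained bilevel optimization chooses its steps by an Armijo test. The test is relaxed by a slack proportional to the accuracy $\delta$ of the lower-level solver. We ask how the number of iterations depends on $\delta$, and find a sharp threshold. Let $\sigma$ be the Armijo parameter, $\theta$ the backtracking factor, $L$ a bound on the implicit gradients, and $\kappa=(1+\sigma-\theta)/(2-\theta)$. Reaching Goldstein-type stationarity $\epsilon<\sqrt\kappa L$ takes $\Theta(1/\delta)$ iterations in the worst case, so a better lower-level solver can slow the method down in proportion. For $\epsilon>\sqrt\kappa L$, only $O(\log^{N-1}(1/\delta))$ iterations are needed, where $N$ is the local number of smooth pieces. The exponent $N-1$ is attained. For weakly convex objectives, the exponent is also bounded independently of $N$ and of the dimension. With exact solves, limit points need not be stationary, but they are always $\sqrt\kappa L$-stationary.

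## 1 INTRODUCTION

Khanduri et al. (2023) study bilevel problems whose lower-level (LL) problem is strongly convex and linearly constrained. They add one random linear term to the LL objective and solve

$$\min_{x\in\mathbb R^{d_u}}\ F(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_\ell}}\{h(x,y)+q^Ty\mid Ay\le b\}.\tag{1}$$

The perturbation $q$ makes $F$ differentiable at any prescribed point with probability one. Their deterministic method, [D]SIGD, is gradient descent on $F$ with an Armijo line search. Since the LL problem is solved only to accuracy $\delta$, the Armijo test has an additive slack of order $\delta$.

The slack is there to absorb evaluation errors, but it has a second effect. The perturbation moves the kinks of $F$ without removing them, and near a kink an exact Armijo step can be arbitrarily short. The slack keeps every step above a multiple of $\delta$. This raises a question:

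*Does the method depend on its own inexactness to make progress? How many iterations does it need as $\delta\to0$?*

The answer is governed by the constant

$$\kappa=\frac{1+\sigma-\theta}{2-\theta}=\sigma+\frac{(1-\sigma)(1-\theta)}{2-\theta}\in(\sigma,1).\tag{2}$$

**Contributions.** We prove the following.

– For a target $\epsilon>\sqrt\kappa L$, the iteration count is $O(\log^{D}(1/\delta))$ with $D=N-1$, without any convexity assumption. If $F$ is weakly convex and $\epsilon^2=(\kappa+\eta)L^2$, one can also take $D\le4/\eta$ (Theorem 1).

– For $\epsilon<\sqrt\kappa L$, the worst-case count is $\Theta(1/\delta)$ (Theorems 2 and 3).

– The exponent $N-1$ cannot be lowered, and the exponent $4/\eta$ has the right order (Theorem 4).

– The assertion that the limit points of [D]SIGD are stationary is false as stated (Remark 2). Corollary 1 replaces it.

The closest earlier work, by Asl & Overton (2020), treats the function $a|x_1|+\sum_{i\ge2}x_i$. To our knowledge, Theorem 1 is the first iteration bound for Armijo gradient descent on general piecewise smooth or weakly convex functions that is polylogarithmic in the slack. Appendix A discusses related work.

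## 2 PROPERTIES AND IMPLICIT GRADIENT OF PROBLEM (1)

### 2.1 Preliminaries

Throughout, $q$ is fixed and arbitrary, and $S(x)$ is the set of constraints active at $y^*(x)$.

**Assumption 1.**

(a) The gradient $\nabla f$ is Lipschitz, and $\|\nabla f\|\le\bar L_f$.

(b) The function $h$ is $C^2$ and $\mu$-strongly convex in $y$. The blocks $\nabla^2_{yy}h$ and $\nabla^2_{xy}h$ are Lipschitz in $(x,y)$, and $\nabla^2_{xy}h$ is bounded.

(c) The LL problem is feasible, and $\Delta:=F(x^0)-\inf F<\infty$.

**Assumption 2.** The LL solver returns a feasible $\hat y(x)$ with active set $S(x)$ and $\|\hat y(x)-y^*(x)\|\le\delta$.

Assumption 2 is that of Khanduri et al. (2023). Unlike them, we need neither compactness nor a constraint qualification. We do require the Hessian blocks to be Lipschitz in $x$, as in Ghadimi & Wang (2018), and we leave $x$ unconstrained.

### 2.2 Implicit gradient

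For an active set $S$, let $y_S(x)$ minimize the LL objective over $\{y:A_Sy=b_S\}$. We call $F_S(x):=f(x,y_S(x))$ a *piece*, and $F_{S(x)}$ the piece at $x$. Let the columns of $Z_S$ be an orthonormal basis of $\ker A_S$, and put

$$\Psi_S(x,y)=\nabla_xf-\nabla^2_{xy}h\,Z_S\big(Z_S^T\nabla^2_{yy}h\,Z_S\big)^{-1}Z_S^T\nabla_yf.$$

The second term is zero if the kernel is trivial. The implicit gradient, its approximation and the approximate objective are

$$g(x)=\Psi_{S(x)}(x,y^*(x)),\qquad\hat g(x)=\Psi_{S(x)}(x,\hat y(x)),\qquad\hat F(x)=f(x,\hat y(x)).$$

These are the formulas of Khanduri et al. (2023) in null-space form.

**Lemma 1** (Appendix B.1). *Under Assumptions 1 and 2, there are constants $M,L_F>0$, independent of $q$ and $\delta$, such that:*

*(a) Every $\nabla F_S$ is $M$-Lipschitz. For $S=S(x)$, we have $F(x)=F_S(x)$ and $g(x)=\nabla F_S(x)$.*

*(b) $F$ is Lipschitz, and $\nabla F=g$ almost everywhere.*

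*(c) $g$ and $\hat g$ are uniformly bounded, $\|\hat g-g\|\le L_F\delta$, and $|\hat F-F|\le\bar L_f\delta$.*

Let $L$ be any common bound on $\|g\|$ and $\|\hat g\|$. By (b), $F$ is $L$-Lipschitz.

**Definition 1.** A point $x$ is *$(\rho,\epsilon)$-stationary* if the set $\partial_\rho F(x):=\overline{\mathrm{conv}}\{g(z):\|z-x\|\le\rho\}$ contains a vector of norm at most $\epsilon$.

Given $\rho>0$, let $N$ bound the number of distinct functions $F_{S(z)}$ as $z$ ranges over any ball of radius $\rho$.

**Remark 1.** By Lemma 1(b) and Clarke (1983, Theorem 2.5.1), $\partial_\rho F(x)$ contains the Clarke subdifferential $\partial F(z)$ whenever $\|z-x\|<\rho$. Our upper bounds use only these subgradients and the values of $g$ at iterates. Suppose that $g=\nabla F$ at the iterates, as Khanduri et al. (2023) assume. Then the bounds hold verbatim for stationarity in the sense of Goldstein (1977).

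**Example.** All our lower bounds come from one family. Let $w_1,\dots,w_N\in\mathbb R^N$ be linearly independent unit vectors. Let $C$ be the matrix whose rows $i,\dots,N$ have average $w_i^T$, for each $i$. Let $\psi$ be the convex $C^1$ function that equals $u$ for $u\ge-3$, is quadratic on $[-4,-3]$, and is constant for $u\le-4$. Take

$$f(x,y)=\psi(y_N),\qquad h(x,y)=\tfrac12\|y-Cx\|^2,\qquad y_1\le\dots\le y_N.\tag{3}$$

The LL solution is the isotonic regression of $Cx-q$. Its last coordinate is the largest average of a terminal block of $Cx-q$ (Barlow et al., 1972). The $w_i$ are independent, so $q$ only translates $x$, by a vector linear in $q$. In the translated coordinates,

$$F=\psi\circ\Phi,\qquad\Phi(x)=\max_i w_i^Tx.$$

Each $y_S$ is a blockwise average, so the pieces are the $N$ functions $\psi(w_i^Tx)$. Thus $F$ is convex, and we may take $L=M=\bar L_f=1$. Moreover, $F\ge\Phi$, with equality where $\Phi\ge-3$. For $\rho\le1$,

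$$\Phi(x)\ge-2\quad\Longrightarrow\quad\partial_\rho F(x)\subseteq\mathrm{conv}\{w_1,\dots,w_N\}.\tag{4}$$

## 3 THE ALGORITHM AND CONVERGENCE ANALYSIS

### 3.1 The algorithm

---
**Algorithm 1** [D]SIGD with backtracking

1. **Input:** $x^0$, parameters $\sigma,\theta\in(0,1)$, maximal step $s$, LL accuracy $\delta$. Set $\nu=4\bar L_f\delta$.
2. **For** $r=0,1,\dots$, carry out steps 3–5.
3. Compute $\hat g_r=\hat g(x^r)$ and choose a first trial step $s_r\in[\theta s,s]$.
4. Let $t_r$ be the first $t$ among $s_r,\theta s_r,\theta^2s_r,\dots$ such that
$$\hat F(x^r)-\hat F(x^r-t\hat g_r)\ge\sigma t\|\hat g_r\|^2-\nu.\tag{5}$$
5. Set $x^{r+1}=x^r-t_r\hat g_r$.
---

The original slack is the evaluation error of the left side of (5), plus terms of order $t\delta$. We use twice the evaluation error instead. Then, for $\delta>0$, every line search ends after $O(\log(1/\delta))$ trials, even at a kink.

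Let $T(\rho,\epsilon)$ be the first $r$ for which $x^r$ is $(\rho,\epsilon)$-stationary.

### 3.2 Convergence analysis

We call $F$ *weakly convex* if, after enlarging $M$ if necessary,

$$F(z)\ge F(x)+g(x)^T(z-x)-\tfrac M2\|z-x\|^2\qquad\text{for all }x,z.\tag{6}$$

For $\eta\in(0,1]$, put

$$\bar\tau=\min\Big\{\theta s,\ \frac{\theta\rho}L,\ \frac\eta{2M}\Big\},\qquad D=\begin{cases}\min\{N-1,\lfloor4/\eta\rfloor\}&\text{if (6) holds},\\ N-1&\text{otherwise.}\end{cases}\tag{7}$$

**Above the threshold.** The following is our main result.

**Theorem 1** (Appendix B.2.2). *Let Assumptions 1 and 2 hold, and let $\epsilon^2=(\kappa+\eta)L^2\le L^2$ with $\eta>0$. For all sufficiently small $\delta>0$,*

$$T(\rho,\epsilon+L_F\delta)\le2\Big(1+\frac\Delta{\sigma\epsilon^2\bar\tau}\Big)\Lambda^D,\qquad\Lambda:=2+\frac9\eta\ln\frac{4L^2\bar\tau}{\theta\nu}.$$

*It suffices that $L_F\delta\le\eta L/4$, $\nu\le L^2\bar\tau$ and $3\nu\Lambda^D\le\sigma\epsilon^2\bar\tau$.*

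The bound involves neither the dimension nor the angles between the pieces. With $D=\lfloor4/\eta\rfloor$, the proof does not use the pieces at all. It therefore applies to every Lipschitz weakly convex function that is bounded below, with $g$ any choice of subgradients.

Any target can be placed above the threshold by choosing $\sigma$ and $1-\theta$ at most $\epsilon^2/(4L^2)$. For the value $\theta=0.9$ used in the original experiments, $\sqrt\kappa>0.3$ however small $\sigma$ is.

**Arbitrary targets.** The slack alone gives a much slower guarantee.

**Theorem 2** (Appendix B.2.3). *Let Assumptions 1 and 2 hold, and let $0<\epsilon\le L$. As $\delta\to0$,*

$$T(\rho,\epsilon+L_F\delta)\le\frac{8L^2\Delta}{\theta\sigma\epsilon^2\nu}+O(1).$$

**Exact solves.** Without slack, the threshold bounds the error in the limit.

**Corollary 1** (Appendix B.2.4). *Let Assumption 1 hold, let $\delta=0$, and suppose that every line search terminates. Then every limit point of $(x^r)$ is $(\rho,\sqrt\kappa L)$-stationary for all $\rho>0$.*

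In the setting of Remark 1, this says that $\mathrm{dist}(0,\partial F(\bar x))\le\sqrt\kappa L$ at every limit point $\bar x$.

### 3.3 Lower bounds

Fix $\sigma,\theta\in(0,1)$ and $s,\rho\in(0,1]$. The instances below have the form (3), with $L=1$ and $\Delta\le6$, and they do not depend on $\delta$. The solver returns $\hat y=y^*$, which Assumption 2 permits.

**Theorem 3** (Appendix B.2.5).

*(a) If $\epsilon<\sqrt\kappa$, there are an instance with $N=2$ and a constant $c>0$ with the following property. For each small $\delta>0$, some $x^0$ gives $T(\rho,\epsilon)\ge c/\nu$ with $s_r\equiv s$.*

*(b) If $\epsilon<\sqrt\sigma$, such a bound holds for all $x^0$ in a fixed rectangle and all choices of $s_r$. For $\delta=0$, every infinite run from this rectangle converges to a point that is not Clarke stationary.*

**Theorem 4** (Appendix B.2.6). *Let $N\ge2$ and $\epsilon^2=\sigma+(1-\sigma)/(2N)$. There is an instance with $N$ pieces such that, for each small $\delta>0$, some $x^0$ and some first trial steps $s_r$ give*

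$$T(\rho,\epsilon)\ge\left\lfloor\frac{\ln(c/\nu)}{2(N-1)\ln(2N)}\right\rfloor^{N-1},\qquad c=\frac{(1-\sigma)(1-\theta)s}{2N}.$$

Both proofs leave a strict margin in $\epsilon$, so they also cover $\epsilon+L_F\delta$ for small $\delta$.

If $\theta\ge1-1/(4N)$, then (2) shows that the target in Theorem 4 lies above the threshold, with $\eta\ge(1-\sigma)/(4N)$. Theorems 1 and 4 then give the worst-case order $\Theta(\log^{N-1}(1/\delta))$. The instance is convex and $N-1\ge(1-\sigma)/(4\eta)-1$. Hence an exponent of order $1/\eta$ is also necessary.

**Remark 2.** Theorem 1 in the preprint version of Khanduri et al. (2023) asserts that limit points are stationary with probability one. Theorem 3(b) gives a counterexample for every $\sigma$ and $\theta$.

Start at $(0,\frac12)$, take $s_r\equiv\theta s$, and let $q$ have a density supported near $0$. Add bounds $y_1\ge-R$ and $y_2\le R$ too distant to affect the run. The feasible set is now a triangle, and all their assumptions on the problem hold. The first coordinates of the iterates lie in a fixed countable set. Almost surely, therefore, no iterate meets the kink, every line search terminates, and the limit is not stationary.

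Positive accuracies $\delta^r=o(t_r)$ do not change this. Each iteration has finitely many rejections, all strict, so sufficiently small $\delta^r$ leave the run unchanged.

## REFERENCES

F. J. Aragón-Artacho, R. Campoy, P. Pérez-Aros, D. Torregrosa-Belén. Nonmonotone subgradient methods based on a local descent lemma. arXiv:2510.19341, 2025.

A. Asl, M. L. Overton. Analysis of the gradient method with an Armijo–Wolfe line search on a class of non-smooth convex functions. *Optim. Methods Softw.* 35, 2020.

R. E. Barlow, D. J. Bartholomew, J. M. Bremner, H. D. Brunk. *Statistical Inference under Order Restrictions*. Wiley, 1972.

B. Bukh, J. Matoušek. Erdős–Szekeres-type statements: Ramsey function and decidability in dimension 1. *Duke Math. J.* 163, 2014.

F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.

Y. Ding, Y. Yuan. Exponential deterministic query complexity of Goldstein stationarity. arXiv:2609.38082, 2026.

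O. P. Ferreira, G. N. Grapiglia, E. M. Santos, J. C. O. Souza. A subgradient method with non-monotone line search. *Comput. Optim. Appl.* 84, 2023.

S. Ghadimi, M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.

A. A. Goldstein. Optimization of Lipschitz continuous functions. *Math. Program.* 13, 1977.

C. S. Güntürk, N. T. Thao. Unrestricted iterations of relaxed projections in Hilbert space: regularization, absolute convergence, and statistics of displacements. Preprint, 2019.

P. Khanduri et al. Linearly constrained bilevel optimization: a smoothed implicit gradient approach. *ICML*, 2023.

P. Khanduri, I. Tsaknakis, Y. Zhang, S. Liu, M. Hong. A doubly stochastically perturbed algorithm for linearly constrained bilevel optimization. arXiv:2504.04545, 2025.

G. Kornowski. The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837, 2026.

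G. Kornowski, S. Padmanabhan, K. Wang, Z. Zhang, S. Sra. First-order methods for linearly constrained bilevel optimization. *NeurIPS*, 2024.

P. Wolfe. A method of conjugate subgradients for minimizing nondifferentiable functions. *Math. Program. Study* 3, 1975.

## A RELATED LITERATURE

Wolfe (1975) showed that steepest descent with exact line search can stall on a nonsmooth convex function. Asl & Overton (2020) found a failure condition for Armijo–Wolfe steps on $a|x_1|+\sum_{i\ge2}x_i$, along with conditions for success on that function. Theorem 3(b) is their argument with a slack added, placed inside a bilevel problem. Theorem 3(a) uses the same function to reach the larger constant $\kappa$. Theorem 1 shows that no problem in our class has a larger threshold.

Some positive results for single-gradient line searches exclude convex kinks, as with the upper-$C^2$ functions of Aragón-Artacho et al. (2025). Others use the slack to bound the steps from below, as Ferreira et al. (2023) do for convex functions. Theorem 2 is of this second kind. In Theorem 1, the lower bound on the steps enters only through a logarithm.

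Kornowski et al. (2024) and Khanduri et al. (2025) obtain polynomial rates in $1/\rho$ and $1/\epsilon$ for linearly constrained bilevel problems, using randomized methods without line search. Our results concern the line search and do not improve those rates. For general Lipschitz functions, deterministic methods face exponential lower bounds (Kornowski, 2026; Ding & Yuan, 2026). The inner-product estimate in Lemma 2 also underlies the method of Ding & Yuan for $\epsilon>L/\sqrt2$.

Read backwards in time, the run in Theorem 4 is a Gauss–Seidel iteration, that is, a sequence of projections. Güntürk & Thao (2019) bound the number of large displacements of such sequences polylogarithmically, with constants that depend on the subspaces. Their result is the nearest analogue of Theorem 1 that we know. Lemma 4 is a Ramsey-type count in the spirit of Bukh & Matoušek (2014). The averaging at the end of Lemma 3 is the classical perceptron argument.

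## B PROOFS

### B.1 Proofs of Section 2

*Proof of Lemma 1.* The point $y^*(x)$ is a local minimizer of the LL objective on the affine set defined by $S=S(x)$. By strong convexity, $y^*(x)=y_S(x)$.

Parametrize that set as $y_0+Z_Su$. The implicit function theorem gives $\nabla F_S(x)=\Psi_S(x,y_S(x))$. By strong convexity, $y_S$ and $y^*$ are Lipschitz with constant $\sup\|\nabla^2_{xy}h\|/\mu$.

The inverse in $\Psi_S$ has norm at most $1/\mu$. It is Lipschitz by the identity $P^{-1}-Q^{-1}=P^{-1}(Q-P)Q^{-1}$. All other factors are bounded and Lipschitz, so $\Psi_S$ is bounded and Lipschitz, uniformly in $S$. This proves (a) and (c).

Finally, $F-F_S$ is Lipschitz and vanishes on $\{x:S(x)=S\}$. Its gradient therefore vanishes almost everywhere on that set, which proves (b). ∎

### B.2 Proofs of Section 3

#### B.2.1 Intermediate results

Call a point *bad* if it is not $(\rho,\epsilon+L_F\delta)$-stationary. Lemma 1(c) and Remark 1 give the following fact.

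**(∗)** If $x$ is bad, then every convex combination of vectors $\hat g(z)$ and elements of $\partial F(z)$, taken at points with $\|z-x\|<\rho$, has norm at least $\epsilon$.

Each value of $\hat F$ has error at most $\nu/4$. At a bad iterate, (5) therefore implies

$$F(x^r)-F(x^{r+1})\ge\sigma\epsilon^2t_r-\tfrac32\nu.\tag{8}$$

The first lemma bounds the decrease from above.

**Lemma 2.** *(a) Every $t\le\nu/(4L^2)$ passes (5). Hence $t_r\ge\min\{\theta s,t_{\min}\}$, where $t_{\min}:=\theta\nu/(4L^2)$.*

*(b) If $\epsilon^2\ge\kappa L^2$, $x^r$ is bad and $t_r<\bar\tau$, then $F(x^r)-F(x^{r+1})\le\kappa L^2t_r$.*

*Proof.* If a trial step $t'$ is rejected, then

$$-L^2t'\le F(x^r)-F(x^r-t'\hat g_r)<\sigma L^2t'-\nu/2.\tag{9}$$

This forces $t'>\nu/(4L^2)$, proving (a).

In (b), we have $t_r<\theta s\le s_r$, so $t'=t_r/\theta$ was rejected. Lebourg's mean value theorem (Clarke, 1983, Theorem 2.3.7) gives

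$$F(x^r-t'\hat g_r)-F(x^{r+1})=-(t'-t_r)\,\xi^T\hat g_r$$

for some $\xi\in\partial F(z)$ with $\|z-x^r\|\le Lt'<\rho$. By (∗), $\|\xi+\hat g_r\|\ge2\epsilon$. Both vectors have norm at most $L$, so

$$-\xi^T\hat g_r\le L^2-2\epsilon^2\le(1-2\kappa)L^2.$$

Combining this with (9) and (2) gives

$$F(x^r)-F(x^{r+1})\le\frac{\sigma+(1-\theta)(1-2\kappa)}\theta L^2t_r=\kappa L^2t_r.\qquad∎$$

The next lemma is the main step. It shows that a slowly descending stretch of the run, viewed backwards from its end, contains few widely separated scales.

Put $\beta=\eta/8$. For a fixed index $c$, write $\tau_r=\sum_{r\le j<c}t_j$. A *chain of length $m$* ending at $c$ is a sequence $a_1<\dots<a_m<c$ with $\tau_{a_{i+1}}<\beta\tau_{a_i}$ for all $i<m$.

**Lemma 3.** *Let $\eta L^2\le\epsilon^2\le L^2$ and $L_F\delta\le\eta L/4$. Suppose that $x^c$ is bad, that $\tau_{a_0}\le\bar\tau$, and that*

$$F(x^r)-F(x^c)\le(\epsilon^2-\eta L^2)\tau_r\qquad(a_0\le r\le c).\tag{10}$$

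*Then every chain in $[a_0,c)$ ending at $c$ has length at most $D$.*

*Proof.* Put $u_r=x^r-x^c$ and $K=\epsilon^2-\eta L^2/2$. All iterates under consideration lie within $L\bar\tau<\rho$ of $x^c$. For $r<c$, the vector $u_r/\tau_r$ is a convex combination of $\hat g_r,\dots,\hat g_{c-1}$. Hence (∗) gives $\|u_r\|\ge\epsilon\tau_r$ and $\|\hat g_r\|\ge\epsilon$.

For $r\le r'\le c$, we have $\|x^r-x^{r'}\|\le L\tau_r$ and $F(x^c)-F(x^{r'})\le L^2\tau_{r'}$. Together with (10) and $M\tau_r\le\eta/2$, these give

$$F(x^r)-F(x^{r'})+L_F\delta\|x^r-x^{r'}\|+\tfrac M2\|x^r-x^{r'}\|^2\le K\tau_r+L^2\tau_{r'}.\tag{11}$$

*The bound $N-1$.* Let $a_0\le a<b\le c$, and suppose that the index ranges $[a,c]$ and $[b,c]$ use the same set of pieces. We claim that $\tau_b\ge\beta\tau_a$.

For $r\in[a,c)$, choose $r'\in[\max(r,b),c]$ such that $x^r$ and $x^{r'}$ have the same piece. That piece has an $M$-Lipschitz gradient and agrees with $F$ at both points. So $\hat g_r^T(x^r-x^{r'})$ is at most the left side of (11). Adding $\hat g_r^Tu_{r'}\le L^2\tau_b$ gives

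$$\hat g_r^Tu_r\le K\tau_r+2L^2\tau_b.$$

Since $\|\hat g_r\|^2\ge K$ and $\tau_r^2-\tau_{r+1}^2=2t_r\tau_r-t_r^2$, it follows that

$$\|u_r\|^2-\|u_{r+1}\|^2=2t_r\hat g_r^Tu_r-t_r^2\|\hat g_r\|^2\le K(\tau_r^2-\tau_{r+1}^2)+4L^2\tau_bt_r.$$

Summing over $r\in[a,c)$ yields

$$\epsilon^2\tau_a^2\le\|u_a\|^2\le K\tau_a^2+4L^2\tau_a\tau_b,$$

which is the claim.

Now take a chain of length $m$, and recall that $\tau_c=0$. By the claim, the sets of pieces used on $[a_1,c],\dots,[a_m,c],\{c\}$ strictly decrease. Hence $m+1\le N$.

*The bound $4/\eta$.* Assume (6), take a chain of length $m$, and put $v_i=u_{a_i}/\tau_{a_i}$. Let $i<j$ and $r'\in[a_j,c)$. By (6) at $x^{r'}$, the product $\hat g_{r'}^T(x^{a_i}-x^{r'})$ is at most the left side of (11) with $r=a_i$. Therefore

$$\hat g_{r'}^Tu_{a_i}\le K\tau_{a_i}+2L^2\tau_{a_j}\le(\epsilon^2-\eta L^2/4)\,\tau_{a_i}.$$

Averaging over $r'$ with weights $t_{r'}$ gives $v_i^Tv_j\le\epsilon^2-\eta L^2/4$. This upper bound is positive, so (∗) yields

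$$\epsilon^2\le\Big\|\frac1m\sum_iv_i\Big\|^2\le\frac{L^2}m+\epsilon^2-\frac{\eta L^2}4.$$

Thus $m\le4/\eta$. ∎

**Lemma 4.** *Let $0<t_{\min}\le\bar\tau$. Let $P\subset\mathbb R$ have diameter at most $\bar\tau$ and gaps at least $t_{\min}$. Suppose that $P$ contains no points $p_1<\dots<p_{D+1}<p$ with $p-p_{i+1}<\beta(p-p_i)$ for all $i\le D$. Then $|P|\le\Lambda^D$, where $\Lambda=2+(9/\eta)\ln(\bar\tau/t_{\min})$.*

*Proof.* We use induction on $D$. For $D=0$, the hypothesis says that $|P|\le1$.

For $D\ge1$, let $p_0=\min P$ and split the remaining points into the shells

$$t_{\min}(1+\beta)^j\le p-p_0<t_{\min}(1+\beta)^{j+1},\qquad j=0,1,\dots$$

Since $\ln(1+\beta)\ge\eta/9$, at most $\Lambda-1$ shells are nonempty. Two points $p'<p$ in one shell satisfy $p-p'<\beta(p-p_0)$. A chain of length $D$ within a shell could therefore be extended by $p_0$, which is forbidden. By induction, each shell has at most $\Lambda^{D-1}$ points. Hence $|P|\le1+(\Lambda-1)\Lambda^{D-1}\le\Lambda^D$. ∎

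#### B.2.2 Proof of Theorem 1

Suppose that $x^0,\dots,x^{n-1}$ are bad. Split their indices greedily into maximal consecutive groups whose internal steps sum to less than $\bar\tau$.

Lemma 2(b) applies to every internal step. Since $\kappa L^2=\epsilon^2-\eta L^2$, condition (10) holds within a group for every choice of the endpoint $c$. Apply Lemmas 2(a), 3 and 4 to the points $\sum_{j<r}t_j$, with $r$ ranging over the group. They show that each group has at most $\Lambda^D$ indices.

For every group except the last, the internal steps and the outgoing step sum to at least $\bar\tau$. Summing (8) now gives

$$n\le\Lambda^D\Big(1+\frac1{\bar\tau}\sum_{r<n}t_r\Big)\le\Lambda^D\Big(1+\frac{\Delta+\frac32n\nu}{\sigma\epsilon^2\bar\tau}\Big)\le\Lambda^D\Big(1+\frac\Delta{\sigma\epsilon^2\bar\tau}\Big)+\frac n2.\qquad∎$$

#### B.2.3 Proof of Theorem 2

Use (7) with $\eta=\epsilon^2/(2L^2)$, and put $\gamma=\sigma\epsilon^2/2$. Suppose that $x^0,\dots,x^{n-1}$ are bad. Let $c<n$ maximize

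$$V_r=F(x^r)+\gamma\sum_{j<r}t_j.$$

For $r\le c$, we then have $F(x^r)-F(x^c)\le\gamma\tau_r$, which implies (10). For $r<c$, inequality (8) and the Lipschitz bound give

$$2\gamma t_r-\tfrac32\nu-L^2\tau_{r+1}\le F(x^r)-F(x^c)\le\gamma(t_r+\tau_{r+1}).$$

Hence $\tau_r\le\Gamma\max\{\tau_{r+1},\nu/L^2\}$, where $\Gamma=4L^2/\gamma$. So for each $\ell\in[\nu/L^2,\tau_0)$, the last index with $\tau_r>\ell$ satisfies $\tau_r\le\Gamma\ell$.

Put $\ell_i=(\Gamma/\beta)^i\nu/L^2$. Take $\delta$ so small that $\Gamma\ell_D\le\bar\tau$ and $L_F\delta\le\eta L/4$. If $\tau_0>\ell_D$, the indices obtained from $\ell_D,\dots,\ell_0$ form a chain of length $D+1$, contradicting Lemma 3. Thus $\tau_0\le\ell_D$, and

$$V_{n-1}\le V_c\le F(x^0)+2L^2\ell_D.$$

Every step is at least $t_{\min}$, so $\gamma(n-1)t_{\min}\le\Delta+2L^2\ell_D$. The ratio $\ell_D/t_{\min}$ does not depend on $\delta$, and the theorem follows. ∎

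#### B.2.4 Proof of Corollary 1

Suppose that a limit point $\bar x$ is not $(2\rho,\epsilon)$-stationary for some $\rho>0$ and $\epsilon>\sqrt\kappa L$. Define $\eta$ by $\epsilon^2=(\kappa+\eta)L^2$. Every point within $\rho$ of $\bar x$ is bad.

The values $F(x^r)$ decrease to $F(\bar x)$. At iterates in this ball, (5) gives

$$F(x^r)-F(x^{r+1})\ge\sigma\epsilon\|x^{r+1}-x^r\|.$$

For some $r$, we have $\|x^r-\bar x\|+(F(x^r)-F(\bar x))/(\sigma\epsilon)<\rho$. From then on the run stays in the ball, and (8) gives $\sum t_r<\infty$.

Choose later indices $a_1<\dots<a_{D+1}$ as follows. The tail sum $\sum_{j\ge a_1}t_j$ is below $\bar\tau$, and each subsequent tail sum is less than $\beta$ times the previous one. For large $c$, these indices form a chain ending at $c$. This contradicts Lemmas 2(b) and 3. ∎

#### B.2.5 Proof of Theorem 3

In (3), take $w_{1,2}=(\pm\alpha,\epsilon_0)$ with $\alpha>0$, $\alpha^2+\epsilon_0^2=1$ and $\epsilon_0>\epsilon$. Then $\Phi(x)=\alpha|x_1|+\epsilon_0x_2$. By (4), no point with $\Phi\ge-2$ is $(\rho,\epsilon)$-stationary. Since $s\le1$, we have $F=\Phi$ at every trial point generated from such a point.

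(a) Choose $\max\{\epsilon^2,\sigma\}<\epsilon_0^2<\kappa$, and put $c_0=(2-\theta)(\kappa-\epsilon_0^2)/\theta$. For $\nu<c_0s$, let $t$ be the smallest element of $\{s\theta^m:m\ge0\}$ with $c_0t>\nu$. Then $t\le\nu/(c_0\theta)$. Start at $x^0=(\alpha t/2,0)$.

Whenever $|x_1|=\alpha t/2$, a trial step $t'\ge t$ satisfies

$$\Phi(x)-\Phi(x-t'g(x))-\sigma t'=\alpha^2t-(1+\sigma-2\epsilon_0^2)t'.$$

This affine function of $t'$ equals $(\epsilon_0^2-\sigma)t>0$ at $t'=t$. It equals $-c_0t<-\nu$ at $t'=t/\theta$. So $t$ is accepted and all longer trials are rejected.

The step flips the sign of $x_1$ and lowers $\Phi$ by $\epsilon_0^2t\le t$, after which the situation repeats. Therefore $T(\rho,\epsilon)\ge2/t\ge2c_0\theta/\nu$.

(b) Choose $\epsilon^2<\epsilon_0^2<\sigma$, put $c=\sigma-\epsilon_0^2$, and start in $[-c,c]\times[0,1]$. While $\sum_{j<r}t_j\le2$, we have $\Phi(x^r)\ge-2$, and (5) reads

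$$ct_r\le\alpha\big(|x_1^r|-|x_1^{r+1}|\big)+\nu.$$

Summing gives $\sum_{j\le r}t_j\le1+(r+1)\nu/c$. By induction, $T(\rho,\epsilon)\ge c/\nu$.

If $\nu=0$, then $\sum t_j\le1$. The iterates converge to a point with $\Phi\ge-1$, where every subgradient has second coordinate $\epsilon_0$. ∎

#### B.2.6 Proof of Theorem 4

Put $\omega=1/(2N)$, and choose $w_1,\dots,w_N$ with Gram matrix

$$\sigma\mathbf 1\mathbf 1^T+(1-\sigma)\big((1+\omega)I-\omega\mathbf 1\mathbf 1^T\big).$$

This matrix is positive definite. Its diagonal entries are $1$, and its other entries are $\sigma-(1-\sigma)\omega$. Every convex combination of the $w_i$ has squared norm at least

$$\sigma+(1-\sigma)\big((1+\omega)/N-\omega\big)>\epsilon^2.$$

By (4), it suffices to construct a long run on which $0\le\Phi\le2$. We construct it backwards.

*One backward move.* For a point $x$ with $\Phi(x)\ge0$, define the gaps

$$v_j=\frac{\Phi(x)-w_j^Tx}{1-\sigma}\ge0.$$

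If $t:=v_i>0$, *move $i$* replaces $x$ by $x^-=x+tw_i$. Direct computation gives

$$w_i^Tx^-=\Phi(x)+\sigma t,\qquad w_j^Tx^-=\Phi(x)+\sigma t-(1-\sigma)(v_j+\omega t)\quad(j\ne i).$$

Thus the move raises $\Phi$ by $\sigma t$, sets $v_i$ to zero, and adds $\omega t$ to every other gap. In particular, $g(x^-)=w_i$, and the forward step $t$ from $x^-$ to $x$ passes (5).

Some index $j\ne i$ has gap zero at $x$. For $t'\ge t/\theta$, this index gives

$$F(x^--t'w_i)\ge w_j^T(x^--t'w_i)=F(x^-)-\sigma t'+(1-\sigma)\omega(t'-t).$$

All these trials are therefore rejected, provided that

$$(1-\sigma)(1-\theta)\,\omega t\ge\nu.\tag{12}$$

If also $t\le s$, choose the first trial step in $(\theta s,s]$ of the form $t\theta^{-m}$. Algorithm 1 then moves from $x^-$ to $x$.

*The sequence of moves.* Begin at the point with $\Phi=0$ and gaps $(s,0,\dots,0)$. It exists because the $w_i$ are independent. A move of length $t$ lowers $\sum_jv_j$ by $(1-(N-1)\omega)t\ge t/2$. So in any sequence of moves, each length is at most $s$ and the total is at most $2s$. Hence $0\le\Phi\le2$ throughout.

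Fix an integer $R\ge1$. Let $W_1$ be the single move $1$. For $m\ge2$, let $W_m$ consist of $R$ rounds, each being $W_{m-1}$ followed by move $m$. Then $W_m$ begins with move $1$ and has at least $R^{m-1}$ moves.

We claim that if $v_1\ge u>0$ at the start of $W_m$, then all its moves have length at least $u\omega^{2R(m-1)}$. This is clear for $m=1$. For $m\ge2$, suppose that round $j\in\{0,\dots,R-1\}$ starts with $v_1\ge u\omega^{2j}$, as round $0$ does.

- By induction on $m$, the moves of its copy of $W_{m-1}$ have length at least $u\omega^{2j+2R(m-2)}$.
- The first of these moves makes $v_m\ge u\omega^{2j+1}$, and the others only increase $v_m$.
- Move $m$ therefore has length at least $u\omega^{2j+1}$, and it leaves $v_1\ge u\omega^{2j+2}$ for the next round.

This proves the claim.

Every move of $W_N$ thus has length at least $s\omega^{2R(N-1)}$. Condition (12) holds for all of them when

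$$R=\left\lfloor\frac{\ln(c/\nu)}{2(N-1)\ln(2N)}\right\rfloor.$$

Reversing $W_N$ gives a run of Algorithm 1 with at least $R^{N-1}$ steps and no $(\rho,\epsilon)$-stationary iterate. ∎
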